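# An n log n lower bound for contiguity constraints in planar political districting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partitions of an $n$-vertex planar graph into connected districts admit a perfect formulation of size $O(n)$, as shown by Zhang, Validi, Buchanan, and Hicks. That formulation does not record the district of each vertex, which is the usual way to impose population balance. We show that linear size is lost if this information is added and contiguity is imposed at the strength of the standard cut-based model. Specifically, every formulation that admits all balanced two-district plans of the square grid, and whose LP relaxation implies the separator inequalities, has $\Omega(n\log n)$ inequalities. The same holds for cut-edge variables and the cycle inequalities. If the inequalities need only hold within a factor $1+\varepsilon$, for $\varepsilon$ below an absolute constant, the bound is $\Omega(n\log\min\{n,1/\varepsilon\})$. The bounds allow arbitrary auxiliary variables and coefficients.

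## 1 Introduction

A districting model must express two requirements: each district is connected, and the districts have nearly equal populations. The instances are planar and can have hundreds of thousands of vertices, so the model should be both small and strong.

For contiguity alone, both goals can be met. Zhang et al. [22] give a formulation of size $O(n)$ that projects to the convex hull of the out-forests with $k$ components. They impose population balance with big-$M$ flows, find that the resulting model is slower than a classical one, and ask for better ways to impose balance.

The obvious way is to add assignment variables, in which balance is a linear constraint. The question is then how strongly contiguity can be imposed on these variables. The standard of comparison is the cut-based model, which uses separator inequalities [12, 18]. Planar duality compresses the exponentially many cycle-elimination constraints to linear size [20], and one might hope that it does the same for separator inequalities.

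We prove that no linear-size formulation does this, already for two districts on a square grid with unit populations and exact balance. Any formulation that admits all feasible plans and implies the separator inequalities has size $\Omega(n\log n)$ (Theorem 1). A plan can also be recorded by its cut edges, which are used to measure compactness [17]. The basic constraints are then the cycle inequalities, and we prove the same bound for them (Theorem 2).

Both results extend to approximations. For small $\varepsilon$, implying the inequalities within a factor $1+\varepsilon$ requires size $\Omega(n\log\min\{n,1/\varepsilon\})$. Thus, every linear-size formulation in these variables violates them by a factor bounded away from one. The results do not concern formulations in which neither assignments nor cut edges are affine functions of the variables.

The proof compares a long, thin district with a cycle that winds beside it. The slack of the cycle's inequality depends on how the two curves cross and on whether the district passes through one marked point. We first show that a small formulation is almost insensitive to the district's position at that point. We then show that, without this information, each scale of distance between the curves costs $\Omega(n)$ inequalities.

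## 2 Background and Literature Review

Let $G=(V,E)$ be the $N\times N$ grid, where $N$ is even and $n=N^2$. Let $r$ be its top left corner. A *plan* is a set $D\subseteq V$ such that $r\in D$, $|D|=n/2$, and both $G[D]$ and $G[V\setminus D]$ are connected. Its assignment vector $z\in\{0,1\}^V$ indicates $D$. Its cut vector $y\in\{0,1\}^E$ indicates the edges with exactly one endpoint in $D$. We write $z(C)=\sum_{i\in C}z_i$ and $[q]=\{1,\dots,q\}$.

An *$a,r$-separator* is a set $C\subseteq V\setminus\{a,r\}$ that meets every path from $a$ to $r$. For $\varepsilon\ge0$, consider the inequalities

$$z_a\le(1+\varepsilon)\,z(C)\qquad \forall a\in V\setminus\{r\},\ \forall\, a,r\text{-separators } C, \tag{1}$$

$$y_e\le(1+\varepsilon)\,y(F\setminus\{e\})\qquad \forall\text{ cycles } F\subseteq E,\ \forall e\in F. \tag{2}$$

For $\varepsilon=0$, constraints (1) are the separator inequalities [12, 18, 19]. They are as strong as a multi-commodity flow model [18], which has size $O(n^2)$ for a fixed root. The single-commodity model of Shirabe [15] has linear size for a fixed root, but is weaker.

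For $\varepsilon=0$, constraints (2) are the cycle inequalities [6]. With nonnegativity, they describe the cut cone of a planar graph [3]. They also admit a polynomial-size formulation [2]. So, the NP-hardness of districting says nothing about the size of either family.

An extended formulation of a polyhedron $P$ is a linear system that has $P$ as an affine image. Its *size* is its number of inequalities; variables and equations are not counted. Spanning tree polytopes have formulations of size $O(n)$ in planar graphs [20] and $O(n^{3/2})$ in proper minor-closed classes [1, 7]. Pelleriti and Pokutta [13] prove a near-cubic lower bound for complete graphs. It carries over to sparse graphs with large clique minors, but not to planar graphs. Goemans [9] proves an $\Omega(n\log n)$ bound for the permutahedron by counting faces. We know of no published superlinear bound for (1) or (2) in planar graphs.

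We use two known results. The first is the easy direction of Yannakakis' theorem, which follows from Farkas' lemma.

**Lemma 1** ([21], cf. [4]) *Suppose that $P$ has an extended formulation of size $q$. Take finitely many inequalities valid for $P$ and finitely many points of $P$. The matrix of their slacks is a sum of at most $q+1$ nonnegative rank-one matrices.*

**Lemma 2** (Hilbert's inequality [11]) *For all $\alpha,\beta\in\mathbb R^K$,*

$$\Big|\sum_{j\ne v}\frac{\alpha_j\beta_v}{v-j}\Big|\le\pi\|\alpha\|_2\|\beta\|_2 .$$

Several ideas in the proof have precedents. Testing a slack matrix against signed weights is the hyperplane separation method, see [14]. Srinivasan and Yehudayoff [16] use Lemma 2 to bound the discrepancy of the greater-than function. The first version of [13] gains a logarithmic factor by summing over scales. Chan et al. [5] use entropy to show that the terms of a small formulation are insensitive to most coordinates.

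## 3 A Lower Bound on Nonnegative Rank

We first isolate the part of the slack matrix that the proof needs. Let $K$ and $m$ be positive integers, and set

$$M=K^8,\qquad B=\{-4K,\dots,4K\}^M,\qquad B^+=\{-4K-1,\dots,4K+1\}^M.$$

We consider matrices with the following index sets.

- A row is a tuple $(c,\ell,i,t,j)$ with $\ell\in[M]$, $c\in B$, $c_\ell=0$, $i\in[K-1]$, $t\in[m]$, and $j\in[K]$.
- A column is a tuple $(d,u,s,v)$ with $d\in B^+$, $s\in[m]$, and $u,v\in[K]$.

In Section 4, each tuple describes a winding band. The vectors $c$ and $d$ are center lines, $t$ and $s$ are lengths, and $i,j,u,v$ are distances from a center line to the two sides. The index $\ell$ locates the marked point.

Call such a matrix an *$\varepsilon$-steering matrix* if its entries lie in $[0,5M]$ and the following hold whenever $|d_h-c_h|\le1$ for all $h\neq\ell$.

- **(S1)** If $u>i$, $v>j$, and $|d_\ell|\le1$, the entry is $2+2\varepsilon$ for $s\le t$ and $0$ for $s>t$.
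- **(S2)** If $u\le i$, $v>j$, and $d_\ell=4u$, the entry is at most $\varepsilon$.
- **(S3)** If $u>i$, $v\le j$, and $d_\ell=-4v$, the entry is at most $1+2\varepsilon$.

Throughout this section, $K$ exceeds an absolute constant and $0\le\varepsilon\le K^{-25}$. No hidden constant depends on $m$. We begin with a standard entropy estimate.

**Lemma 3** *Let $\varphi:\{-1,0,1\}^M\to[0,1]$ have mean $\mu\ge\theta>0$, and let $\eta>0$. Call a coordinate biased if fixing it to some value gives a conditional mean outside $[(1-\eta)\mu,(1+\eta)\mu]$. At most $5\eta^{-2}\ln(1/\theta)$ coordinates are biased.*

*Proof* The distribution proportional to $\varphi$ has density at most $1/\theta$ with respect to the uniform distribution. Its relative entropy is thus at most $\ln(1/\theta)$. By subadditivity of entropy, this also bounds the sum of the relative entropies of its marginals. The marginal of a biased coordinate is at total variation distance at least $\eta/3$ from uniform. By Pinsker's inequality, it contributes at least $2\eta^2/9$. □

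Now write an $\varepsilon$-steering matrix as a sum of $R$ nonzero *terms* $f\cdot g$, where $f\ge0$ is a function of the row and $g\ge0$ is a function of the column. Scale each term so that $\max g=1$. Then $f\le5M$.

Let $\nu$ be uniform on $\{-1,0,1\}^M$, and let $\mathbf 1_\ell$ be the $\ell$th unit vector. For $b\in B$ and $\lambda=(u,s,v)$, define

$$\bar g(b,\lambda)=\mathbb E\,g(b+\nu,\lambda),\qquad g_\ell(b,\lambda)=\mathbb E\,[\,g(b+\nu,\lambda)\mid\nu_\ell=0\,].$$

For $c\in B$ with $c_\ell=0$, define

$$\hat g_\ell(c,\lambda)=\min_{\Delta\in\{-4K,\dots,4K\}}g_\ell(c+\Delta\mathbf 1_\ell,\lambda).$$

Because of the minimum, $\hat g_\ell$ inherits the upper bounds of (S1)–(S3) simultaneously. Taking $\Delta=0$, $4u$, and $-4v$, respectively, gives

$$\sum_{\text{terms}}f(c,\ell,i,t,j)\,\hat g_\ell(c,u,s,v)\le
\begin{cases}
2+2\varepsilon & \text{if } u>i,\ v>j,\ s\le t,\\
0& \text{if } u>i,\ v>j,\ s>t,\\
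\varepsilon& \text{if } u\le i,\ v>j,\\
1+2\varepsilon& \text{if } u>i,\ v\le j.
\end{cases}\tag{3}$$

The next lemma shows that, if there are few terms, taking the minimum loses little on the entries of interest.

**Lemma 4** *Suppose that $R\le K^2m$. Fix $i\in[K-1]$ and $1\le j<v\le K$. Choose $(c,\ell)$ uniformly among the pairs with $c_\ell=0$, and choose $t\in[m]$ uniformly and independently. Then*

$$\mathbb E\sum_{\text{terms}}f(c,\ell,i,t,j)\,\hat g_\ell(c,i+1,t,v)\ \ge\ \tfrac32+2\varepsilon .$$

*Proof* Write $\lambda_s=(i+1,s,v)$, and abbreviate $f(c,\ell,i,t,j)$ to $f$. By (S1),

$$\sum_{\text{terms}}f\,g_\ell(c,\lambda_t)=2+2\varepsilon\le3. \tag{4}$$

Define the *loss* of a term as $f\cdot\big(g_\ell(c,\lambda_t)-\hat g_\ell(c,\lambda_t)\big)\in[0,3]$. We show that the expected total loss is at most $1/2$.

Fix a term. If its loss is positive, then $f>0$ and $\bar g(c,\lambda_t)\ge g_\ell(c,\lambda_t)/3>0$. Since $f>0$, the zeros in (S1) give $\bar g(c,\lambda_s)=0$ for all $s>t$. So, a positive loss requires

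$$t=\max\{s\mid\bar g(c,\lambda_s)>0\}. \tag{5}$$

Given $(c,\ell)$, this has probability at most $1/m$.

We will move coordinate $\ell$ through its range one step at a time. Let $\Delta_0,\dots,\Delta_{16K}$ be the walk with unit steps from $0$ up to $4K$, down to $-4K$, and back to $0$. Set

$$c^q=c+\Delta_q\mathbf 1_\ell,\qquad\theta_q=2^{-q}K^{-11},\qquad\eta=1/(256K).$$

For $b\in B$, let $t_q(b)$ be the largest $s$ with $\bar g(b,\lambda_s)\ge\theta_q$, if there is one. Call $(b,\ell)$ *$q$-bad* if $t_q(b)$ exists and $\ell$ is biased for the function $\nu\mapsto g(b+\nu,\lambda_{t_q(b)})$.

By Lemma 3, each $b$ lies in $O(K^3)$ pairs that are $q$-bad. The pair $(c^q,\ell)$ is uniform on a subset of $B\times[M]$ of density $1/(8K+1)$. It is therefore $q$-bad with probability $O(K^4/M)$. Let $\mathcal B$ be the event that this happens for some $q<16K$. Then $\mathcal B$ depends only on $(c,\ell)$ and has probability $O(K^{-3})$.

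Suppose that the loss is positive. There are three cases.

*Case 1: $\mathcal B$ occurs.* By (5), this case contributes $O(K^{-3}/m)$ to the term's expected loss.

*Case 2: $\bar g(c,\lambda_t)<\theta_0$.* The loss is at most $5M\cdot3\theta_0=15K^{-3}$. This case also contributes $O(K^{-3}/m)$.

*Case 3: neither holds.* By (5), we have $t_0(c^0)=t$. Suppose that $q<16K$ and that $s=t_q(c^q)$ exists. Since $\ell$ is not biased, both $g_\ell(c^q,\lambda_s)$ and $g_\ell(c^{q+1},\lambda_s)$ lie between $(1-\eta)\bar g(c^q,\lambda_s)$ and $(1+\eta)\bar g(c^q,\lambda_s)$. They are two of the three conditional means whose average is $\bar g(c^{q+1},\lambda_s)$. Hence

$$\bar g(c^{q+1},\lambda_s)\ge\tfrac23(1-\eta)\theta_q\ge\theta_{q+1}
\quad\text{and}\quad
g_\ell(c^{q+1},\lambda_s)\ge(1-2\eta)\,g_\ell(c^q,\lambda_s). \tag{6}$$

By the first inequality, $t_{q+1}(c^{q+1})$ exists and is at least $t_q(c^q)$. The walk ends at $c$, so (5) gives $t_{16K}(c^{16K})\le t$. Thus, $t_q(c^q)=t$ for every $q$. The second inequality in (6) now applies with $s=t$ at every step, giving

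$$\hat g_\ell(c,\lambda_t)\ge(1-32K\eta)\,g_\ell(c,\lambda_t)=\tfrac78\,g_\ell(c,\lambda_t).$$

By (4), the terms in Case 3 lose at most $3/8$ together. The other cases contribute $O(RK^{-3}/m)=O(1/K)$ in expectation. The total is at most $1/2$ for large $K$. □

Next, fix $(c,\ell)$ and a term. For each *block* $(i,t)\in[K-1]\times[m]$, let

$$\alpha_j=f(c,\ell,i,t,j),\qquad\beta_v=\hat g_\ell(c,i+1,t,v).$$

The term's *score* on this block is $\sum_{j\neq v}\alpha_j\beta_v/(v-j)$.

**Lemma 5** *For each $(c,\ell)$, the scores of a term on all blocks sum to at most $16K$.*

*Proof* By (3), all products $\alpha_j\beta_v$ are at most 3. Call a block active if $\alpha_j\beta_v>0$ for some $j<v$. Other blocks have nonpositive scores and can be ignored. By the second case of (3), each triple $(i,j,v)$ with $j<v$ has a positive product for at most one $t$. So, at most $K^3$ blocks are active.

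We first discard small values. Let $\delta=K^{-4}$. In each active block, set to zero the entries of $\alpha$ below $\delta\max\alpha$ and the entries of $\beta$ below $\delta\max\beta$. If $\max\alpha\cdot\max\beta<\delta$, set both vectors to zero. Each product changes by at most $3\delta$, so the total score changes by at most $K^3\cdot K^2\cdot3\delta=3K$. Every remaining positive product is at least $\delta^3$.

In a block that is still active, let $j_0$ be the first index with $\alpha_{j_0}>0$, and let $v_0>j_0$ be the last index with $\beta_{v_0}>0$. A positive product with $j>v_0$ or $v<j_0$ has negative weight, so deleting it increases the score. Apply Lemma 2 on $\{j_0,\dots,v_0\}$. The score is at most

$$3\pi(v_0-j_0+1)\le 6\pi(v_0-j_0).$$

Using the sharper bound $\alpha_j\beta_v\le2+2\varepsilon$ from (3), the same argument gives at most $4\pi(1+\varepsilon)(v_0-j_0)\le13(v_0-j_0)$.

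We claim that the intervals $[j_0,v_0)$ of distinct blocks are disjoint. Suppose that those of $(i,t)$ and $(i',t')$ meet, and use primes for the second block. Then $v_0'>j_0$ and $v_0>j_0'$. The two cross products satisfy

$$(\alpha_{j_0}\beta'_{v_0'})(\alpha'_{j_0'}\beta_{v_0})=(\alpha_{j_0}\beta_{v_0})(\alpha'_{j_0'}\beta'_{v_0'})\ge\delta^6=K^{-24}.$$

If $i=i'$, then $t\ne t'$, and one cross product is zero by (3). If $i>i'$, then (3) bounds the first cross product by $\varepsilon$ and the second by 3, while $3\varepsilon<K^{-24}$. The case $i<i'$ is symmetric. This proves the claim.

The intervals thus have total length at most $K$, and the total score is at most $13K+3K$. □

Proposition 1 combines the last two lemmas.

**Proposition 1** *If $K$ is sufficiently large and $0\le\varepsilon\le K^{-25}$, then every $\varepsilon$-steering matrix has nonnegative rank at least $Km\ln K/40$.*

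*Proof* We may assume that $R\le K^2m$. Fix $i$, and average over $(c,\ell)$ and $t$. Summed over all terms, the product $\alpha_j\beta_v$ has mean at least $3/2+2\varepsilon$ when $v>j$, by Lemma 4. It is at most $1+2\varepsilon$ when $v<j$, by (3). The weights are antisymmetric, so the mean score of a block, summed over all terms, is at least

$$\frac12\sum_{w=1}^{K-1}\frac{K-w}{w}\ge\frac12K(\ln K-1).$$

There are $(K-1)m$ blocks. Lemma 5 gives

$$16KR\ge\tfrac12(K-1)\,mK(\ln K-1),$$

which implies the claim for large $K$. □

## 4 Application in Political Districting

We now find steering matrices among the slacks of (1) and (2). Let

$$K=\big\lfloor\min\{n,1/\varepsilon\}^{1/25}\big\rfloor,$$

where $1/0=\infty$. For large $n$ and small $\varepsilon$, Proposition 1 applies to this $K$. Also, $N\ge K^{12}$.

Identify $V$ with $[N]^2$. Let $\Lambda=100K$ and $H=\lfloor N/(4\Lambda)\rfloor$. Let $\Gamma$ be the directed path that runs back and forth through the points

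$$(\Lambda,\Lambda),\ (N-\Lambda,\Lambda),\ (N-\Lambda,2\Lambda),\ (\Lambda,2\Lambda),\ (\Lambda,3\Lambda),\ \dots$$

and stops on first reaching height $H\Lambda$. It lies in the bottom quarter of the grid, and its last segment points north. Its last $M$ segments are the *steering segments*, numbered $1,\dots,M$.

On the horizontal segments that precede them, place as many *sites* as possible at grid vertices that are at least 4 apart and at least $40K$ from every corner of $\Gamma$. Number the sites $1,\dots,m$ going backward along $\Gamma$. Since $H$ is much larger than $M$, we have $m=\Omega(NH)=\Omega(n/K)$.

A *parallel* of $\Gamma$ is obtained by moving each segment to its left by a signed *offset* of absolute value at most $20K$. Consecutive segments are extended or shortened so that they meet. We use the following fact.

> **(∗)** Suppose that two parallels have different offsets on every segment. They cross once at each corner where the difference of their offsets changes sign, and they meet nowhere else.

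Indeed, only segments at a common corner can meet. Consider a turn from east to north at the origin, with offsets $(p_1,p_2)$ and $(q_1,q_2)$. The horizontal part of the first parallel meets the vertical part of the second exactly when $p_1>q_1$ and $p_2<q_2$. The other cases are symmetric.

A row $(c,\ell,i,t,j)$ defines two parallels, called *walls*. A column $(d,u,s,v)$ defines two parallels, called *strands*. Their offsets on steering segment $h$ are as follows. On all other segments, use the same formulas with $c_h=d_h=0$.

| | left | right | starting point |
|---|---|---|---|
| walls | $2c_h+8j+3$ | $2c_h-8i-3$ | two units behind site $t$ |
| strands | $2d_h+8v$ | $2d_h-8u$ | site $s$ |

Join the two walls at their starting point by a straight *rear cap*, and do the same for the two strands. Wall offsets are odd and strand offsets are even, so (∗) always applies. The *marked point* $a$ of the row is the midpoint of steering segment $\ell$. It lies between the walls because $c_\ell=0$. Figure 1 shows the arrangement.

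```
            +==============================>  left strand, to r
    +-------|------------------------+        left wall
    |       |             a          |
    +-------|------------------------+        right wall
            +======================           right strand
```

Fig. 1: The case $s\le t$ of (S1), with $\Gamma$ straightened.

**Lemma 6** *The capped walls and capped strands cross at most $4M+2$ times. If $|d_h-c_h|\le1$ for all $h\ne\ell$, then the following hold.*

1. *In case (S1), both strands run outside the walls. There are two crossings if $s\le t$ and none if $s>t$.*
2. *In case (S2), the right strand runs between the walls and passes through $a$. The left strand runs outside them. There is one crossing.*
3. *In case (S3), the same holds with left and right exchanged.*

*Proof* The order of the four offsets is the same on all segments before the steering segments. So, by (∗), walls cross strands at no more than $M$ corners, with at most four crossings at each. The rear caps add at most two.

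Now assume the condition on $d$. On every segment other than $\ell$, the left strand is between the walls if $v\le j$, and to their left otherwise. The right strand is between the walls if $u\le i$, and to their right otherwise.

The same is true on segment $\ell$. In case (S1), this follows from $|d_\ell|\le1$. In case (S2), the strands have offsets $0$ and $8u+8v>8j+3$. In case (S3), they have offsets $0$ and $-8u-8v<-8i-3$. By (∗), every crossing therefore lies on a rear cap.

If $s\le t$, the cap of the strands has one crossing for each strand outside the walls. If $s>t$, the cap of the walls has one crossing for each strand between them. The three claims follow. □

### 4.1 Assignment variables

**Theorem 1** *There are constants $\gamma,\varepsilon_0>0$ such that the following holds for all sufficiently large even $N$ and all $\varepsilon\in[0,\varepsilon_0]$. Let $P\subseteq\mathbb R^V$ be a polyhedron that contains the assignment vector of every plan and satisfies (1). Then every extended formulation of $P$ has size at least $\gamma\,n\ln\min\{n,1/\varepsilon\}$.*

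*Proof* For each column, extend the left strand north to the top row, and let the right strand stop where $\Gamma$ stops. With their rear cap, the strands form a grid path with $O(n/K)$ vertices. Add vertices in reading order, starting from $r$, until the resulting set $D$ has $n/2$ vertices. This fills the top row and uses only the top half of the grid. In particular, $G[D]$ is connected.

Its complement is connected as well. The path meets the filled region only at one end, keeps away from the other three sides of the grid, and has nonconsecutive segments at least 16 apart. The unused vertices immediately around it therefore form a connected set, along which any walk can detour around the path. So, $D$ is a plan.

For each row, extend the walls two units beyond the end of $\Gamma$ and join them by a *front cap*. This gives a cycle with $a$ inside and $r$ outside. Its vertex set $C$ is an $a,r$-separator. The slack of (1) at $D$ is

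$$(1+\varepsilon)\,|C\cap D|-|\{a\}\cap D|.$$

The set $C\cap D$ consists of the crossings in Lemma 6, plus one vertex of the front cap if the left strand arrives between the walls. So, every slack is at most $5M$. Further:

- In case (S1), we have $a\notin D$, and $|C\cap D|$ is 2 for $s\le t$ and 0 for $s>t$.
- In case (S2), we have $a\in D$ and $|C\cap D|=1$.
- In case (S3), we have $a\in D$ and $|C\cap D|=2$.

The slacks thus form an $\varepsilon$-steering matrix. By Lemma 1 and Proposition 1, the size is at least $Km\ln K/40-1=\Omega(n\ln K)$. □

Theorem 1 permits $P$ to satisfy any additional valid inequalities, including those derived from population balance.

It also applies to the natural labeled version of the formulation in [22]. Bidirect the grid, and let $x$ indicate the arcs of the out-tree rooted at $r$. Write $\delta^-(S)$ for the arcs entering $S$ and $A(S)$ for the arcs inside $S$. The indegree and cycle-elimination constraints for this district are

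$$x\ge0,\qquad x(\delta^-(a))=z_a\quad\forall a\ne r,\qquad x(A(S))\le z(S)-z_a\quad\forall a\in S\subseteq V\setminus\{r\}. \tag{7}$$

Given the equations, the last constraints say that $x(\delta^-(S))\ge z_a$. These are the directed cut constraints familiar from Steiner tree models, cf. [10].

**Corollary 1** *On the square grid, every formulation that admits all plans and whose LP relaxation implies (7) has size $\Omega(n\log n)$.*

*Proof* Let $C$ be an $a,r$-separator. Let $S$ consist of $C$ and the component of $G-C$ that contains $a$. Every arc entering $S$ has its head in $C$, so $z(C)\ge x(\delta^-(S))\ge z_a$. Apply Theorem 1 with $\varepsilon=0$ to the projection onto $z$. □

### 4.2 Cut-edge variables

**Theorem 2** *Theorem 1 also holds for every polyhedron $P\subseteq\mathbb R^E$ that contains the cut vector of every plan and satisfies (2).*

*Proof* For each column, extend both strands north past the top row, and translate the capped strands by $(1/2,1/2)$. They enclose a connected band of width at most $16K$, which contains fewer than $n/4$ vertices. Add vertices in reading order until the resulting set $D$ has $n/2$ vertices. As before, $D$ is a plan.

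In the bottom half of the grid, an edge is cut exactly when the translated curve crosses it. The translation changes each offset, and the position of the cap, by $1/2$. This reverses none of the strict comparisons between integers in Lemma 6, so its crossing counts still hold.

For each row, stop the walls at the middle of steering segment $\ell$, and join them by a front cap through $a$. Let $F$ be the edge set of this cycle. Let $e$ be the edge of the front cap that leaves $a$ to the north or east. A translated strand whose original offset on segment $\ell$ is zero crosses $e$. The slack of (2) is $(1+\varepsilon)\,y(F\setminus\{e\})-y_e$.

The front cap adds at most two crossings, so every slack is at most $5M$. In case (S1), the front cap is not crossed, and the slack is $2+2\varepsilon$ for $s\le t$ and 0 for $s>t$. In cases (S2) and (S3), exactly two edges of $F$ are cut, one of which is $e$, so the slack is $\varepsilon$. The slacks form an $\varepsilon$-steering matrix, and we conclude as in Theorem 1. □

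The cut cone and the cut polytope contain all cut vectors and satisfy (2) with $\varepsilon=0$. So does the relaxation defined by the cycle inequalities and $0\le y\le1$. This gives the following corollary.

**Corollary 2** *The cut cone, the cut polytope, and the cycle relaxation of the $N\times N$ grid, with $N$ even, require extended formulations of size $\Omega(n\log n)$.*

## 5 Conclusion and Future Work

In a planar graph, a spanning forest can be described perfectly in linear size. We have shown that this does not extend to the districts that the forest defines. Once assignments or cut edges are recorded, even the standard polynomial-size relaxations require $\Omega(n\log n)$ inequalities. A linear-size districting model must therefore either avoid these variables or accept a constant-factor violation of their basic constraints.

The bounds are asymptotic, and we have not optimized their constants. They do not predict running times on particular instances, and they do not rule out useful models of nearly linear size. We also do not prove matching upper bounds. Two natural questions are whether $O(n\log n)$ inequalities suffice on every planar graph, and whether $O(n\log(1/\varepsilon))$ suffice when a factor $1+\varepsilon$ is tolerated.
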